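# A Short Proof of the Regret Bound for SupLinUCB

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Chu et al. [2011]: with $T$ rounds, $K$ actions and $d$ features, SupLinUCB has regret $O\big(\sqrt{Td\ln^3(KT\ln(T)/\delta)}\big)$ with probability $1-\delta$. The proof keeps the algorithm and its parameter unchanged, and it gives the stronger bound $O\big(\sqrt{Td\ln(1+T/d)\ln(KT/\delta)}\big)$ with explicit constants. With one parameter per level, the same lemmas give expected regret $O\big(\sqrt{Td\ln(1+T/d)\ln K}\big)$.

## 1 INTRODUCTION

A contextual bandit learner repeatedly inspects the features of $K$ actions, plays one, and sees only that action's reward. Payoffs are linear when every expected reward is the inner product of a feature vector with one unknown weight vector. The model is used, for instance, to recommend news articles [Li et al., 2010].

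Chu et al. [2011] showed that SupLinUCB has regret $\tilde O(\sqrt{Td})$ in this model. The algorithm distributes its observations among levels of increasing accuracy and runs a ridge regression, BaseLinUCB, at each level. Their analysis has nine lemmas. It refers to Auer [2002] for four of the proofs and for the final argument.

In this paper we prove the theorem from four short lemmas. The only outside result used, beyond elementary facts, is the Hoeffding–Azuma inequality. We give each level its own independent copy of the rewards, so that its regression has a fixed design. We then treat a round in which a confidence interval fails exactly like a round spent exploring: at level $s$, either costs at most $2^{3-s}$. A determinant counts the exploring rounds, Hoeffding's inequality counts the failures, and a geometric series adds them up.

## 2 PREVIOUS WORK

The levels are due to Auer [2002], as is the observation that a level selects its samples without consulting its own rewards. The shortest analysis of such an algorithm that we know is that of Li et al. [2017], written for generalized linear payoffs. It keeps Auer's outline but replaces his eigenvalue estimates by the elliptical potential lemma [Dani et al., 2008, Abbasi-Yadkori et al., 2011]. Our proof differs from these analyses as follows.

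| Step | Earlier proofs | This proof |
|---|---|---|
| Independence | Conditional law of adaptively selected rewards | One independent reward table per level |
| Ridge confidence interval | Separate bounds for bias and noise | One identity for both |
| Failed intervals | Excluded by a union bound over levels | Charged like exploration |
| Size of a level | Deduced from a bound on the sum of widths | Read off a determinant |
| Total regret | Cauchy–Schwarz across levels | Geometric series |

These changes also close two small gaps. Lemma 1 of Chu et al. [2011] gives intervals with multiplier $\alpha+1$, whereas their algorithm and their Lemma 5 use $\alpha$. In addition, their Lemma 5 has failure probability $\delta\ln T$ rather than $\delta$. Enlarging $\alpha$ would repair both points. Our argument works for the stated $\alpha$.

Several of our ingredients have appeared elsewhere. The closest work is that of Wang [2026], who analyzes phased elimination on a fixed action set. He charges regret to the first phase that fails and lets later phases fail more often (see also Auer and Ortner [2010]). Lemma 4 applies his argument to each round separately, and Section 6 adapts his confidence schedule. Li et al. [2019] used the geometric growth of the levels to save a factor $\sqrt{\ln T}$. Lemma 2 is a form of the elliptical potential count (see Gales et al. [2022]), and Zhang et al. [2023] bound level sizes in a similar way. The sum-of-squares identity in Lemma 1 is known for kernel regression [Vakili et al., 2021]. Drawing rewards from a table prepared in advance is standard [Lattimore and Szepesvári, 2020, Section 4.6], although we have not seen one table per level used before.

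Li et al. [2019] also designed a variant of SupLinUCB with expected regret $\sqrt{Td\ln T\ln K}\cdot\mathrm{poly}(\ln\ln(KT))$, and proved a nearly matching lower bound. Section 6 removes the iterated logarithms, which to our knowledge is new.

## 3 PROBLEM SETTING

We use the model of Chu et al. [2011], with $T,K\ge2$ and $\delta\in(0,1)$. The feature vectors $x_{t,a}\in\mathbb R^d$, for $t\in[T]$ and $a\in[K]$, are fixed before play and revealed one round at a time. They and the unknown vector $\theta^*$ have Euclidean norm at most $1$. The rewards $r_{t,a}\in[0,1]$ are independent, with means $\mu_{t,a}=x_{t,a}^\top\theta^*$.

Let $a_t^*$ maximize $\mu_{t,a}$, and call $\Delta_{t,a}=\mu_{t,a_t^*}-\mu_{t,a}$ the *gap* of action $a$. If the learner plays $a_t$ in round $t$, its regret and total gap are
$$R=\sum_{t=1}^T\left(r_{t,a_t^*}-r_{t,a_t}\right),\qquad \bar R=\sum_{t=1}^T\Delta_{t,a_t}.$$
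Throughout, we write
$$L=d\log_2(1+T/d)\ge1.$$

We use the Hoeffding–Azuma inequality in the following form [Cesa-Bianchi and Lugosi, 2006, Lemma A.7]. Suppose that, given the past, each $\xi_i$ has mean zero and lies in an interval of nonrandom length $c_i$. Then for $\lambda\ge0$,
$$\Pr\Big(\sum_i\xi_i>\lambda\|c\|\Big)\le e^{-2\lambda^2}.\tag{1}$$

## 4 SUPLINUCB

We restate the two algorithms of Chu et al. [2011], giving names to the three branches of the second.

---

**Algorithm 1** BaseLinUCB in round $t$

Inputs: $\alpha>0$ and a set $\Psi$ of earlier rounds.

1. Let $D$ have rows $x_{\tau,a_\tau}^\top$ and $y$ have entries $r_{\tau,a_\tau}$, for $\tau\in\Psi$. Set $A=I_d+D^\top D$.
2. For each $a\in[K]$, return the estimate and the width
$$\hat r_{t,a}=x_{t,a}^\top A^{-1}D^\top y,\qquad w_{t,a}=\alpha\sqrt{x_{t,a}^\top A^{-1}x_{t,a}}.$$

---

**Algorithm 2** SupLinUCB

The sets $\Psi^1,\Psi^2,\ldots$ start empty. In each round $t$, set $s=1$ and $\hat A_1=[K]$, and repeat the following until an action is played.

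1. Run BaseLinUCB on $\Psi^s$ to get $\hat r^s_{t,a}$ and $w^s_{t,a}$. For $a\in\hat A_s$, put
$$U_a=\hat r^s_{t,a}+w^s_{t,a},\qquad \hat\Delta_a=\max_{b\in\hat A_s}U_b-U_a,\qquad W=\max_{b\in\hat A_s}w^s_{t,b}.$$
2. *Exploit.* If $W\le1/\sqrt T$, play an $a_t\in\hat A_s$ with $\hat\Delta_{a_t}=0$.
3. *Eliminate.* Otherwise, if $W\le2^{-s}$, set $\hat A_{s+1}=\{a\in\hat A_s:\hat\Delta_a\le2^{1-s}\}$ and move to level $s+1$.
4. *Store.* Otherwise, play an $a_t\in\hat A_s$ with $w^s_{t,a_t}>2^{-s}$, and add $t$ to $\Psi^s$.

---

Every round ends, since no level with $2^{-s}\le1/\sqrt T$ can eliminate.

As in the earlier analyses, whose independence lemma requires it, the choice in step 4 does not consult the level's own rewards. It may follow any rule based on $t$, the features, $\hat A_s$, the level's widths and the data stored at lower levels. Taking the first or the widest eligible action is an example. If the rule is randomized, we condition on its seed.

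## 5 REGRET ANALYSIS

We first prove two facts about a single regression and then apply them at every level. We assume $\alpha\ge1$ throughout.

### 5.1 Analysis for BaseLinUCB

**Lemma 1.** *Suppose that $D$ is fixed and that $y$ has independent entries in $[0,1]$ with $\mathbf E[y]=D\theta^*$. Then, for each $a$,*
$$\Pr\big(|\hat r_{t,a}-\mu_{t,a}|>w_{t,a}\big)\le2e^{2-2\alpha^2}.$$

*Proof.* Put $u=A^{-1}x_{t,a}$ and $v=Du$, so that $x_{t,a}=u+D^\top v$. Taking inner products with $\theta^*$ and with $u$ gives
$$\hat r_{t,a}-\mu_{t,a}=v^\top(y-D\theta^*)-u^\top\theta^*,\qquad w_{t,a}=\alpha\sqrt{\|v\|^2+\|u\|^2}.$$
By Cauchy–Schwarz, $w_{t,a}\ge\sqrt{\alpha^2-1}\,\|v\|+\|u\|$. Since $|u^\top\theta^*|\le\|u\|$, the event in question implies
$$|v^\top(y-D\theta^*)|>\sqrt{\alpha^2-1}\,\|v\|.$$
Apply (1) to both tails, with $c_i=|v_i|$. □

**Lemma 2.** *Let $0<\varepsilon\le1$. If $\Psi$ starts empty and a round $t$ is added only when $w_{t,a_t}>\varepsilon$, then $|\Psi|\le\alpha^2L/\varepsilon^2$.*

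*Proof.* Adding a round with feature vector $x$ replaces $A$ by $A+xx^\top$. This multiplies $\det A$ by
$$1+x^\top A^{-1}x\ge1+\varepsilon^2/\alpha^2\ge2^{\varepsilon^2/\alpha^2},$$
because $1+z\ge2^z$ on $[0,1]$. The determinant starts at $1$ and never exceeds $(\operatorname{tr}A/d)^d\le(1+T/d)^d=2^L$. □

### 5.2 Analysis for SupLinUCB

Say that level $s$ *fails* in round $t$ if $|\hat r^s_{t,a}-\mu_{t,a}|>w^s_{t,a}$ for some $a\in[K]$. These quantities are defined from $\Psi^s$ at the start of the round, whether or not the round reaches level $s$. Let $f_s$ be the number of rounds in which level $s$ fails, and $n_s$ the number of rounds it stores. Lemma 2 gives
$$n_s\le4^s\alpha^2L.\tag{2}$$

To bound $f_s$, we generate the rewards as follows. Let $Y^0,Y^1,Y^2,\ldots$ be independent copies of the whole $T\times K$ reward table. Take the rewards of round $t$ from row $t$ of $Y^s$ if the round is stored at level $s$, and from row $t$ of $Y^0$ if it is not stored. The choice of table depends only on earlier rows. Given those rows, the chosen row therefore has the prescribed distribution, so the joint law of all rewards and actions is unchanged.

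**Lemma 3.** *The pairs $(t,a_t)$ stored at level $s$ are determined by $Y^1,\ldots,Y^{s-1}$. Consequently,*
$$\mathbf E[f_s]\le2TKe^{2-2\alpha^2}.$$

*Proof.* Compare two runs that share these tables, and suppose that before round $t$ they have stored the same pairs at each of the levels $1,\ldots,s$. Each level below $s$ then has the same $D$ and $y$ in both runs. So these levels take the same branches, store the same pair if any, and pass on the same $\hat A_s$ if the round gets that far. Level $s$ has the same $D$, hence the same widths, so it too stores the same pair or none. The first claim follows by induction on $t$.

Now condition on $Y^1,\ldots,Y^{s-1}$. In each round, the matrix $D$ of level $s$ is fixed, and $y$ consists of entries of the independent table $Y^s$ at fixed, distinct positions. Apply Lemma 1 and sum over $t$ and $a$. □

The last lemma involves no probability.

**Lemma 4.** *In every run, and for every integer $m\ge0$,*
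$$\bar R\le2\sqrt T+2^{2-m}T+\sum_{s=1}^m2^{3-s}(n_s+f_s).$$

*Proof.* Fix a round $t$, and let $\sigma$ be the first level that fails or plays an action in this round. We claim that for every $s\le\sigma$,
$$a_t^*\in\hat A_s\qquad\text{and}\qquad\Delta_{t,a}\le2^{3-s}\ \text{ for all }a\in\hat A_s.\tag{3}$$
This is clear for $s=1$. Suppose it holds at a level $s$ that does not fail. Then each $U_a$ lies in $[\mu_{t,a},\mu_{t,a}+2W]$, so their maximum lies in $[\mu_{t,a_t^*},\mu_{t,a_t^*}+2W]$. Hence
$$|\hat\Delta_a-\Delta_{t,a}|\le2W\quad\text{for all }a\in\hat A_s.\tag{4}$$
If $s<\sigma$, the level eliminates, so $2W\le2^{1-s}$. By (4), $a_t^*$ survives and every survivor has gap at most $2^{2-s}$. This proves (3).

If level $\sigma$ exploits without failing, then (4) gives $\Delta_{t,a_t}\le2/\sqrt T$. Otherwise the round is counted in $n_\sigma$ or $f_\sigma$. The active sets are nested, so $a_t\in\hat A_\sigma$, and (3) gives $\Delta_{t,a_t}\le2^{3-\sigma}$. This is at most $2^{2-m}$ when $\sigma>m$. Summing over $t$ proves the lemma. □

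**Theorem 1.** *Let $\alpha=\sqrt{\frac12\ln\frac{2TK}{\delta}}$. With probability at least $1-\delta$, SupLinUCB satisfies*
$$R\le28\,\alpha\sqrt{Td\log_2(1+T/d)}+120.$$
*In particular, $R=O\big(\sqrt{Td\ln^3(KT\ln(T)/\delta)}\big)$.*

*Proof.* We have $\alpha>1$ because $2TK/\delta>8>e^2$. Since $R\le T$, we may assume $\alpha^2L\le T$. Choose the integer $m\ge0$ with $2^m\le\sqrt{T/(\alpha^2L)}<2^{m+1}$. By (2),
$$2^{2-m}T+\sum_{s=1}^m2^{3-s}n_s\le2^{2-m}T+16\cdot2^m\alpha^2L\le24\,\alpha\sqrt{TL}.$$

Lemma 3 gives $\mathbf E[f_s]\le e^2\delta$, so $\sum_s2^{3-s}f_s$ has expectation at most $8e^2\delta$. By Markov's inequality, this sum is at most $16e^2<120$, except with probability $\delta/2$.

Given the past, $r_{t,a_t^*}-r_{t,a_t}-\Delta_{t,a_t}$ has mean zero and lies in an interval of length $2$. By (1), $R\le\bar R+2\alpha\sqrt T$, except with probability $e^{-2\alpha^2}\le\delta/2$.

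Outside these two events, Lemma 4 gives
$$R\le2\alpha\sqrt T+2\sqrt T+24\,\alpha\sqrt{TL}+120\le28\,\alpha\sqrt{TL}+120.$$
Finally, $\ell=\ln(KT\ln(T)/\delta)$ exceeds $1$, and $\ln(1+T)\le2\alpha^2\le3\ell$. The bound is therefore $O(\sqrt{Td\ell^2})$, and hence $O(\sqrt{Td\ell^3})$. □

## 6 MATCHING THE LOWER BOUND

The proof of the main theorem is now complete. Lemma 4 also shows that failures at deep levels are cheap, so those levels can afford narrower intervals.

**Theorem 2.** *Let $\beta=1+\frac12\ln(2K)$ and $m=\max\{0,\lfloor\log_4(T/(\beta L))\rfloor\}$. If level $s$ of SupLinUCB uses the parameter $\alpha_s=\sqrt{\beta+\max\{m-s,0\}}$, then*
$$\mathbf E[R]\le74\sqrt{\beta TL}=O\Big(\sqrt{Td\ln(1+T/d)\ln K}\Big).$$

*Proof.* We may assume $\beta L\le T$, so that $2^m\le\sqrt{T/(\beta L)}<2^{m+1}$. None of the lemmas requires different levels to share a parameter. For $s=m-j$ with $0\le j<m$, (2) and Lemma 3 give
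$$n_s\le4^s(\beta+j)L,\qquad\mathbf E[f_s]\le Te^{-2j}\le4^{-j}T.$$
Since $\mathbf E[R]=\mathbf E[\bar R]$, Lemma 4 yields
$$\begin{aligned}
\mathbf E[R]&\le2\sqrt T+2^{2-m}T+8\sum_{j\ge0}2^{-j}\left(2^m(\beta+j)L+2^{-m}T\right)\\
&\le2\sqrt T+20\cdot2^{-m}T+32\cdot2^m\beta L\\
&\le74\sqrt{\beta TL}.\qquad\square
\end{aligned}$$

Li et al. [2019, Theorem 2] show that, for any small constant $\epsilon>0$, the minimax expected regret is $\Omega\big(\sqrt{Td\ln(T/d)\ln K}\big)$ when $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\epsilon}$. Their model has independent $1$-sub-Gaussian noise in place of bounded rewards.

Theorem 2 holds in that model, with a larger constant, once every $\alpha_s$ is doubled. Indeed, the tail in Lemma 1 becomes $2e^{-(4\alpha_s^2-1)/2}\le2e^{2-2\alpha_s^2}$, and the bound on $n_s$ grows by a factor of $4$. Gaps are at most $2$, which suffices both for (3) at $s=1$ and for the case $\beta L>T$. In their model and range of parameters, with $T\ge2d$, the upper and lower bounds therefore agree up to a constant factor.

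## 7 CONCLUSIONS

The regret of SupLinUCB is controlled by two counts per level: the rounds it stores and the rounds in which it fails. Bounding these counts directly proves the theorem of Chu et al. [2011] with its original parameter and one logarithm fewer under the square root.

The features are required to be fixed in advance only for Lemma 3, and some such step is needed. With adaptively chosen features and Gaussian noise, Jin [2026] proves a lower bound of $\Omega(K^{1/4}\sqrt{Td})$ for $2\le K\le d$ and $T\ge d^2$. Our sharpest bound, Theorem 2, holds in expectation, and we have not determined the best dependence on $\delta$ in a high-probability version.
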